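# Pathwise stability of randomly tilted convex optimization problems under inclusion constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and Yen [Appl. Anal. 2015;94:108–128] computed the subdifferential of the optimal value function of a jointly convex problem with no continuity assumption on the solution map. We show that, once a random linear term (a tilt) is added to the objective, optimal values control the solution map itself. We work in Hausdorff locally convex spaces and assume that solutions exist. The parameter follows a martingale that is independent of the tilt and satisfies the usual hypotheses of Jensen's inequality. We prove a crossing inequality for the solutions which has the best constant and contains a form of Doob's inequality. For Gaussian tilts and uniformly bounded feasible sets, we bound the expected truncated variation and $r$-variation, $r>2$, of the solution path in the covariance seminorm of the tilt. The problem enters these bounds only through a Gaussian width and the expected increase of the optimal value. In the same setting, one explicit convex function controls the mean square distance between the solutions at different parameters. No strong convexity, smoothness or constraint qualification is required.

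**Keywords:** parametric programming under inclusion constraints; convexity; solution map; random tilt; martingale; crossing inequality; Gaussian width

**AMS Subject Classifications:** 49J53; 60G42; 90C25; 90C31

## 1. Introduction

A parametric optimization problem gives rise to an optimal value function and a solution map. Consider the problem
$$\min\{\varphi(x,y)\mid y\in G(x)\},$$
where $\varphi$ and the graph of $G$ are convex. Its optimal value function $\mu$ is well understood. An and Yen [1] obtained exact formulas for its subdifferentials in locally convex spaces. In doing so, they dispensed with the hypotheses on the solution map that Mordukhovich, Nam and Yen [2] had used for nonconvex problems.

The solution map is harder to control. Estimates for it usually rest on growth conditions or polyhedral structure; see Bonnans and Shapiro [3]. Convexity alone is not enough, since Baes, Diehl and Necoara [4] showed that an arbitrary continuous map can be the solution map of a jointly convex problem.

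A classical remedy is to subtract a linear term $\langle v,y\rangle$, called a *tilt*, from the objective. Spingarn and Rockafellar [5], Bolte, Daniilidis and Lewis [6], and Drusvyatskiy and Lewis [7] proved, for various classes of finite-dimensional problems, that almost every tilt makes a fixed problem nondegenerate. We ask how much the solution moves when the tilt is drawn once and the parameter then keeps changing. Martingales are a natural model for such changes, because successive forecasts of uncertain data form a martingale.

Here is a special case of our main result, Theorem 5.2. Suppose that the sets $G(x)$ lie in a bounded set $C\subset\mathbb R^m$ and that the tilted problems have solutions. Let $\xi$ be a standard Gaussian vector and put $w=\mathbb E\sup_{y\in C}\langle\xi,y\rangle$. Let $x_0,\dots,x_N$ be a finitely valued martingale in $\operatorname{dom}\mu$, independent of $\xi$, and let $y_i$ solve the problem with parameter $x_i$ and tilt $\xi$. Then, for every $\lambda>0$,
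$$\mathbb E\max_{i_0<\dots<i_q}\sum_{j=1}^q\big(|y_{i_j}-y_{i_{j-1}}|-\lambda\big)^+\le\frac\pi\lambda\Big(w\,\mathbb E[\mu(x_N)-\mu(x_0)]+17w^2\Big).\tag{1.1}$$
Neither the number of steps nor the dimension of the parameter space appears in the constants, and the parameters need not have densities. The maximum is inside the expectation, so the estimate concerns individual paths. It yields bounds on the $r$-variation for every $r>2$, the same range as in Lépingle's theorem [8] for real martingales.

The proof rests on a deterministic crossing inequality (Theorem 4.1), in which the subgradients computed in [1] play the role of the betting strategy in the usual proof of Doob's upcrossing inequality. It also uses a convex function that controls the solution map in mean square (Theorem 5.1). When the parameter space is $\mathbb R^n$, this function shows that the solution map is Fréchet differentiable in mean square at almost every parameter.

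Section 2 contains definitions. Section 3 recalls the theorem of An and Yen and shows why our hypotheses are needed. The main results are proved in Sections 4 and 5, and Section 6 compares them with earlier work.

## 2. Preliminaries

### 2.1. Optimal value function and solution map

Let $X,Y$ be real Hausdorff locally convex spaces with duals $X^*,Y^*$. Unless otherwise stated, $\varphi:X\times Y\to\mathbb R\cup\{+\infty\}$ is proper and convex, and $G:X\rightrightarrows Y$ has convex graph. For $v\in Y^*$ put
$$\mu(x,v)=\inf\{\varphi(x,y)-\langle v,y\rangle\mid y\in G(x)\},\qquad \mu(x)=\mu(x,0).$$
Let $M(x,v)$ be the set of minimizers, taken to be empty when $\mu(x,v)$ is infinite. The function $\mu(x,v)$ is convex in $x$ and concave in $v$. Its subdifferential in $x$ is denoted by $\partial_x\mu(x,v)$. Clearly,
$$y\in M(x,v)\ \Longrightarrow\ \mu(x,v+u)\le\mu(x,v)-\langle u,y\rangle\quad\forall u\in Y^*.\tag{2.1}$$
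Parameters are taken from a nonempty convex set $U\subset X$. For a function of one real variable, a prime denotes the right derivative.

### 2.2. Crossings and variations

*Definition 2.1* Let $s=(s_0,\dots,s_N)$ be a real sequence, $c\in\mathbb R$ and $\delta>0$. Delete the terms lying in $(c-\delta,c+\delta)$. The number of sign changes of $s_i-c$ along the remaining terms is the *number of crossings*, denoted by $\operatorname{cr}_\delta(s;c)$.

*Definition 2.2* Let $y=(y_t)_{t\in T}$, $T\subset\mathbb R$, be a family in a normed space. Its *truncated variation* at level $\lambda>0$ and its *$r$-variation* are
$$\operatorname{TV}_\lambda(y)=\sup\sum_{j=1}^q\big(|y_{t_j}-y_{t_{j-1}}|-\lambda\big)^+,\qquad \mathcal V_r(y)=\sup\sum_{j=1}^q|y_{t_j}-y_{t_{j-1}}|^r.$$
The suprema are taken over all finite sequences $t_0<\dots<t_q$ in $T$.

We need the easy half of Łochowski's indicatrix formula [9].

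**LEMMA 2.1** *Every finite real sequence satisfies $\operatorname{TV}_{2\delta}(s)\le\int_{\mathbb R}\operatorname{cr}_\delta(s;c)\,dc$.*

*Proof* Fix $i_0<\dots<i_q$. If $[c-\delta,c+\delta]$ lies between $s_{i_{j-1}}$ and $s_{i_j}$, then a crossing occurs between these two indices. The set of such $c$ has measure $(|s_{i_j}-s_{i_{j-1}}|-2\delta)^+$. Summing over $j$ gives the claim. □

### 2.3. Fair sequences of parameters

Fix a probability space with a filtration $(\mathcal F_i)$, and a set $W\subset Y^*$ such that $\mu$ is finite on $U\times W$.

*Definition 2.3* A random sequence $x_0,\dots,x_N$ in $U$ is *fair for $W$* if $(\mu(x_i,v))_i$ is an integrable $(\mathcal F_i)$-submartingale for every $v\in W$.

By Jensen's inequality, a martingale with values in $U$ is fair in each of the following cases.

- It takes finitely many values. No topological assumption is needed here.
- It is a Bochner martingale in a separable Banach space $X$ and, for each $v\in W$, the function $\mu(\cdot,v)$ is lower semicontinuous and the variables $\mu(x_i,v)$ are integrable. In this case $\mu(\cdot,v)$ is a countable supremum of continuous affine functions.

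## 3. Motivational results

### 3.1. Subdifferential of the optimal value function

Recall that $x^*\in D^*G(\bar x,\bar y)(y^*)$ means that $(x^*,-y^*)$ is normal to $\operatorname{gph}G$ at $(\bar x,\bar y)$. Applied to the tilted objective, the main formula of [1] reads as follows.

**THEOREM 3.1** (See [1, Theorem 4.2]) *Suppose that $\operatorname{int}(\operatorname{gph}G)\cap\operatorname{dom}\varphi\ne\emptyset$, or that $\varphi$ is finite and continuous at a point of $\operatorname{gph}G$. If $\bar y\in M(\bar x,v)$, then*
$$\partial_x\mu(\bar x,v)=\bigcup_{(x^*,y^*)\in\partial\varphi(\bar x,\bar y)}\{x^*+D^*G(\bar x,\bar y)(y^*-v)\}.\tag{3.1}$$

### 3.2. Obstacles to estimating the solution map

Formula (3.1) passes from solutions to optimal values. Estimates in the opposite direction meet three obstacles. In the examples below, $X=Y=\mathbb R$ and $G(x)=[-1,1]$.

*Example 3.1* (A tilt is needed; cf. [4]) Let $f:[-1,1]\to[-1,1]$ be continuous. Let $\varphi$ be the convex hull of the function that equals $x^2$ on the graph of $f$ and $+\infty$ elsewhere. By Carathéodory's theorem, compactness and the strict convexity of $x^2$, we have $\varphi(x,y)\ge x^2$, with equality exactly on that graph. Thus $\mu(x)=x^2$ on $[-1,1]$, while $M(x,0)=\{f(x)\}$ may oscillate as much as we wish.

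*Example 3.2* (The parameter cannot move arbitrarily) Let $\varphi(x,y)=|x-\varepsilon y|$ with $0<\varepsilon<1$, and let $x_i=(-1)^i\varepsilon$. For $|v|<\varepsilon$ the solutions are $y_i(v)=(-1)^i$. Hence
$$\int_{-1}^1\operatorname{cr}_1(y(v);0)\,dv\ge2\varepsilon N,\qquad \mathcal V_r(x)=(2\varepsilon)^rN.$$
For any $r>1$, the first quantity can be made arbitrarily large while the second is arbitrarily small.

*Example 3.3* (Separate convexity is not enough) For $\varphi(x,y)=-xy$, the solution is $\operatorname{sign}(x+v)$ when $x+v\neq0$. Let $(x_i)$ be the symmetric random walk with steps $\pm1/n$, started at $0$ and stopped at $\pm1$. Then
$$\int_{-1}^1\operatorname{cr}_1(y(v);0)\,dv=\sum_{i=1}^N|x_i-x_{i-1}|.$$
The expectation of this sum tends to $n$ as $N\to\infty$, although the optimal values stay bounded.

## 4. A crossing inequality under convexity

In this section, $I$ is an open interval, $J\subset I$ is a compact interval, and $\delta>0$.

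**LEMMA 4.1** *Let $k_0,\dots,k_N:I\to\mathbb R$ be concave, and put $n(t)=\operatorname{cr}_\delta((k_i'(t))_i;0)$. There are points $z_i\in J$, each a Borel function of $k_0|_J,\dots,k_i|_J\in C(J)$, such that*
$$\delta\int_Jn(t)\,dt\le\max_Jk_N-\max_Jk_0-\sum_{i=1}^N\big[k_i(z_{i-1})-k_{i-1}(z_{i-1})\big].\tag{4.1}$$

*Proof* Let $l_i$ be the largest maximizer of $k_i(t)-\delta t$ on $J$, and let $r_i$ be the smallest maximizer of $k_i(t)+\delta t$ on $J$. If $z$ maximizes $k_i$ on $J$, then
$$\delta(z-l_i)\ge k_i(z)-k_i(l_i)\ge0.$$
Hence $l_i\le z$, and similarly $z\le r_i$.

Let $z_0$ be the smallest maximizer of $k_0$ on $J$. For $i\ge1$, let $z_i$ be the point of $[l_i,r_i]$ nearest to $z_{i-1}$. (This is Moreau's catching-up scheme [10] for these intervals.) Largest and smallest maximizers are semicontinuous functions on $C(J)$, so the $z_i$ have the stated measurability.

If $z_i>z_{i-1}$ then $z_i=l_i$, and if $z_i<z_{i-1}$ then $z_i=r_i$. The definitions of $l_i$ and $r_i$ therefore give
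$$\delta|z_i-z_{i-1}|\le k_i(z_i)-k_i(z_{i-1}).$$
Summing over $i$, we obtain
$$\delta\sum_{i=1}^N|z_i-z_{i-1}|\le k_N(z_N)-k_0(z_0)-\sum_{i=1}^N\big[k_i(z_{i-1})-k_{i-1}(z_{i-1})\big].\tag{4.2}$$

Now take $t\in J\setminus\{z_0,\dots,z_N\}$. If $k_i'(t)\ge\delta$, then $s\mapsto k_i(s)-\delta s$ is nondecreasing to the left of $t$. So $t\le l_i$, and hence $t<z_i$. In the same way, $k_i'(t)\le-\delta$ implies $t>z_i$. Thus $n(t)$ is at most the number of indices $i$ for which $t$ lies between $z_{i-1}$ and $z_i$. It follows that
$$\int_Jn(t)\,dt\le\sum_{i=1}^N|z_i-z_{i-1}|.$$
Since $k_0(z_0)=\max_Jk_0$, inequality (4.2) yields (4.1). □

**LEMMA 4.2** *Suppose that the functions in Lemma 4.1 are random and that $(k_i(t))_i$ is an integrable submartingale for every $t\in I$. Then*
$$\mathbb E[k_i(z)-k_{i-1}(z)]\ge0\tag{4.3}$$
*for every $\mathcal F_{i-1}$-measurable $z$ with values in $J$, and*
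$$\delta\,\mathbb E\int_Jn(t)\,dt\le\mathbb E\big[\max_Jk_N-\max_Jk_0\big].\tag{4.4}$$

*Proof* Write $J=[\alpha,\beta]$ and $a_i=\min\{k_i(\alpha),k_i(\beta)\}$. By concavity,
$$a_i\le k_i(t)\le2k_i\big(\tfrac{\alpha+\beta}2\big)-a_i\qquad(t\in J).$$
So $\max_J|k_i|$ is integrable. For finitely valued $z$, (4.3) follows from the submartingale property. The general case follows by approximation and dominated convergence. Taking expectations in (4.1) now gives (4.4). □

**THEOREM 4.1** *Let $v_0,e\in Y^*$ and $c\in\mathbb R$. Suppose that $M(x,v_0+te)\ne\emptyset$ for all $x\in U$ and $t\in I$. Define a convex function on $U$ by*
$$\mu_c(x)=\max_{t\in J}\,[\mu(x,v_0+te)+ct].$$
*Given $x_0,\dots,x_N\in U$, choose any $y_i(t)\in M(x_i,v_0+te)$ and put $n(t)=\operatorname{cr}_\delta((\langle e,y_i(t)\rangle)_i;c)$.*

(i) *There are $z_i\in J$, each depending only on $x_0,\dots,x_i$, such that*
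$$\delta\int_Jn(t)\,dt\le\mu_c(x_N)-\mu_c(x_0)-\sum_{i=0}^{N-1}\langle p_i,x_{i+1}-x_i\rangle\tag{4.5}$$
*whenever $p_i\in\partial_x\mu(x_i,v_0+z_ie)$ for all $i<N$.*

(ii) *If $(x_i)$ is a random sequence that is fair for $\{v_0+te\mid t\in I\}$, then*
$$\delta\,\mathbb E\int_Jn(t)\,dt\le\mathbb E[\mu_c(x_N)-\mu_c(x_0)].\tag{4.6}$$

*Proof* The functions $k_i(t)=\mu(x_i,v_0+te)+ct$ are finite and concave on $I$, and $\max_Jk_i=\mu_c(x_i)$. Outside a countable set of $t$ they are all differentiable, and (2.1) gives $k_i'(t)=c-\langle e,y_i(t)\rangle$. For such $t$, the number $n(t)$ agrees with the one in Lemma 4.1. Since
$$k_{i+1}(z_i)-k_i(z_i)\ge\langle p_i,x_{i+1}-x_i\rangle,$$
(4.5) follows from (4.1). Inequality (4.6) is (4.4). □

Under either regularity condition of Theorem 3.1, the vectors $p_i$ are given by (3.1). Part (ii) requires neither condition.

*Example 4.1* Let $X=Y=U=G(x)=\mathbb R$, $\varphi(x,y)=|x-y|$, $v_0=0$, $e=1$, $I=(-1,1)$ and $J=[-\frac12,\frac12]$. Then $M(x,t)=\{x\}$ and $\mu_c(x)=\frac12|x-c|$. For a real martingale, (4.6) becomes
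$$2\delta\,\mathbb E\operatorname{cr}_\delta(x;c)\le\mathbb E|x_N-c|-\mathbb E|x_0-c|,$$
a symmetric form of Doob's upcrossing inequality [11]. Take $N=1$, $c=0$, $\delta=1$, $x_0=-1$, and let $x_1$ equal $1$ or $-3$ with equal probabilities. Both sides are then $1$. Hence the constant in (4.6) cannot be improved.

## 5. Stability under Gaussian tilts

### 5.1. Assumptions and auxiliary results

Throughout this section we assume the following.

- **(A1)** There is a set $C\subset Y$ with $0\in C$ and $G(x)\subset C$ for all $x\in U$.
- **(A2)** $V$ is a linear subspace of $Y^*$ that is a separable Banach space under some norm, and $\gamma$ is a centered Gaussian measure on $V$. There is a constant $R$ with $|\langle v,y\rangle|\le R\|v\|$ for all $v\in V$ and $y\in C$.
- **(A3)** $M(x,v)\ne\emptyset$ for all $x\in U$ and $v\in V$.

The condition $0\in C$ can be arranged by a translation of $Y$. Assumption (A3) holds if $U\subset\operatorname{dom}\mu$, the sets $G(x)$ are weakly compact, and the functions $\varphi(x,\cdot)$ are lower semicontinuous.

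Let $\xi,\zeta$ have law $\gamma$ and be independent of each other and of the filtration. For $y\in\operatorname{span}C$ and $v\in V$ put
$$|y|=\big(\mathbb E\langle\xi,y\rangle^2\big)^{1/2},\qquad\sigma(v)=\sup_{y\in C}\langle v,y\rangle,\qquad w=\mathbb E\sigma(\xi).$$
These quantities are finite, since $\mathbb E\|\xi\|^2<\infty$ by Fernique's theorem [12]. The number $w$ is the *Gaussian width* of $C$. We identify $y$ with the function $\langle\cdot,y\rangle\in L^2(\gamma)$, whose norm is $|y|$.

For a standard Gaussian vector in $\mathbb R^m$, $|y|$ is the Euclidean norm. If $Y=H^1(0,1)$, $C$ is bounded, $V=Y^*$ and $\xi$ is white noise, then $|y|$ is the norm of $L^2(0,1)$.

We reduce our estimates to one dimension by the rotation device of Maurey and Pisier [13]. For $v,u\in V$ put
$$v_\theta=v\cos\theta+u\sin\theta,\qquad u_\theta=-v\sin\theta+u\cos\theta.$$
These rotations preserve $\gamma\otimes\gamma$. Therefore every nonnegative or integrable Borel function $f$ satisfies
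$$\mathbb Ef(\xi,\zeta)=\frac1{2\pi}\,\mathbb E\int_0^{2\pi}f(\xi_\theta,\zeta_\theta)\,d\theta.\tag{5.1}$$

For $x\in U$, the concave function $\mu(x,\cdot)$ is $R$-Lipschitz on $V$. So we may define the Borel function of $(v,u)$
$$\eta(x;v,u)=-\lim_{t\downarrow0}\frac{\mu(x,v+tu)-\mu(x,v)}t.$$
For fixed $(v,u)$, the function $k_x(\theta)=\mu(x,v_\theta)$ is Lipschitz, and
$$k_x'(\theta)=-\eta(x;v_\theta,u_\theta),\qquad|k_x'(\theta)|\le R(\|v\|+\|u\|).\tag{5.2}$$

**LEMMA 5.1** *Let $x\in U$. For $\gamma$-almost every $v$, every element of $M(x,v)$ coincides in $L^2(\gamma)$ with $y(x,v):=\eta(x;v,\cdot)$.*

*Proof* The left derivative of $k_x$ at $\theta$ is $\eta(x;v_\theta,-u_\theta)$. Since $k_x$ is differentiable almost everywhere, (5.1) and (5.2) show that $\eta(x;v,u)=-\eta(x;v,-u)$ for almost every $(v,u)$. By (2.1), every $y\in M(x,v)$ satisfies
$$-\eta(x;v,-u)\le\langle u,y\rangle\le\eta(x;v,u).$$
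The claim follows from Fubini's theorem. □

Thus the choice of solutions does not matter below. For a sequence that is fair for $V$, the function $\mu(x_i(\omega),v)$ is measurable in $\omega$ and continuous in $v$. Hence $\eta(x_i(\omega);v,u)$ is jointly measurable, and so is $y(x_i(\omega),v)$.

The next lemma concerns functions on $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $b\ge0$ be continuous and $2\pi$-periodic. Choose $B\in C^2(\mathbb R)$ with $B''=b$, and put $\kappa=\int_{\mathbb T}b\,d\theta$. Let $\mathcal K$ be the convex set of $2\pi$-periodic real functions $k$ for which $k-B$ is concave. Each $k\in\mathcal K$ is Lipschitz, and $\nu_k:=b\,d\theta-k''$ is a nonnegative measure of mass $\kappa$ on $\mathbb T$. Put
$$\mathcal E(k)=\int_{\mathbb T}\Big(\tfrac12(k')^2+bk\Big)d\theta.$$

**LEMMA 5.2** *For $k,l\in\mathcal K$,*
$$\mathcal E(l)-\mathcal E(k)=\frac12\int_{\mathbb T}(l'-k')^2d\theta+\int_{\mathbb T}(l-k)\,d\nu_k.\tag{5.3}$$
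*If $\kappa>0$, then the maximum $k^\sharp(c)=\max_{\theta\in\mathbb R}[k(\theta)-B(\theta)+c\theta]$ has a smallest maximizer $\theta_k(c)$, and*
$$\int_0^\kappa f(\theta_k(c))\,dc=\int_{\mathbb T}f\,d\nu_k\quad\forall f\in C(\mathbb T),\tag{5.4}$$
$$\int_0^\kappa\big(l^\sharp(c)-k^\sharp(c)\big)\,dc=\mathcal E(l)-\mathcal E(k).\tag{5.5}$$

*Proof* To get (5.3), expand the square and use $\int_{\mathbb T}k'(l-k)'\,d\theta=-\int_{\mathbb T}(l-k)\,dk'$.

Let $\kappa>0$. The function $A=B'-k'$ is nondecreasing and right-continuous, with $dA=\nu_k$ and $A(\theta+2\pi)=A(\theta)+\kappa$. The smallest maximizer is therefore
$$\theta_k(c)=\min\{\theta\mid A(\theta)\ge c\}.$$
It follows that $\theta_k$ carries Lebesgue measure on $(A(0),A(0)+\kappa]$ to $\nu_k$ on $(0,2\pi]$. Moreover, $\theta_k(c+\kappa)=\theta_k(c)+2\pi$, so $f\circ\theta_k$ is $\kappa$-periodic. This proves (5.4).

For $s\in[0,1]$ put $k_s=k+s(l-k)$ and
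$$\Phi(s)=\int_0^\kappa k_s^\sharp(c)\,dc,\qquad g(s)=\int_{\mathbb T}(l-k)\,d\nu_{k_s}.$$
Testing the maximum that defines $k_t^\sharp(c)$ at $\theta_{k_s}(c)$ and using (5.4), we get $\Phi(t)-\Phi(s)\ge(t-s)g(s)$. Exchanging $s$ and $t$ gives $\Phi(t)-\Phi(s)\le(t-s)g(t)$. Since $g$ is affine, $\Phi$ is differentiable with derivative $g$. By (5.3), $s\mapsto\mathcal E(k_s)$ has the same derivative. This proves (5.5). □

We apply the lemma for fixed $(v,u)$, with $b(\theta)=\sigma(v_\theta)$. If $y\in G(x)$ and $\varphi(x,y)<\infty$, the function $\theta\mapsto\varphi(x,y)-\langle v_\theta,y\rangle$ has second derivative $\langle v_\theta,y\rangle\le b(\theta)$. So $k_x-B$ is an infimum of concave functions, and $k_x\in\mathcal K$ for all $x\in U$.

### 5.2. A convex function that controls the solution map

For $x,\bar x\in U$ define
$$\Psi(x)=\mathbb E\Big[\tfrac12|y(x,\xi)|^2+\sigma(\xi)\mu(x,\xi)\Big],\qquad d(x,\bar x)^2=\mathbb E|y(x,\xi)-y(\bar x,\xi)|^2,$$
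and set $\Psi=+\infty$ outside $U$. Take $(v,u)=(\xi,\zeta)$ in the construction above. By (5.1) and (5.2),
$$\Psi(x)=\frac{\mathbb E\,\mathcal E(k_x)}{2\pi},\qquad d(x,\bar x)^2=\frac1{2\pi}\mathbb E\int_{\mathbb T}(k_x'-k_{\bar x}')^2d\theta,\qquad w=\frac{\mathbb E\kappa}{2\pi}.\tag{5.6}$$

**THEOREM 5.1** *Under* (A1)–(A3), *the function $\Psi$ is convex, and*
$$\tfrac12\,\mathbb E|y(x,\xi)-y(\bar x,\xi)|^2\le\Psi(x)-\Psi(\bar x)-\langle p,x-\bar x\rangle\tag{5.7}$$
*for all $x,\bar x\in U$ and $p\in\partial\Psi(\bar x)$. Moreover, for all $x,\bar x\in U$,*
$$|\Psi(x)-\Psi(\bar x)|\le w\sup_{v\in V}|\mu(x,v)-\mu(\bar x,v)|,\tag{5.8}$$
$$\big|\Psi(x)-\Psi(\bar x)-w\,(\mu(x)-\mu(\bar x))\big|\le17w^2.\tag{5.9}$$

*Proof* By (5.3) and (5.6),
$$\Psi(x)-\Psi(\bar x)-\tfrac12d(x,\bar x)^2=\frac1{2\pi}\mathbb E\int_{\mathbb T}\big[\mu(x,\xi_\theta)-\mu(\bar x,\xi_\theta)\big]\,d\nu_{k_{\bar x}}(\theta).\tag{5.10}$$
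The measure $\nu_{k_{\bar x}}$ is nonnegative and does not depend on $x$. Hence $\Psi-\frac12d(\cdot,\bar x)^2$ is convex on $U$ for each $\bar x$. The supremum of these functions over $\bar x$ is $\Psi$, so $\Psi$ is convex. The right-hand side of (5.10) is at least $-w\sup_v|\mu(x,v)-\mu(\bar x,v)|$, and (5.8) follows by symmetry.

To prove (5.7), put $x_t=\bar x+t(x-\bar x)$, $\psi(t)=\Psi(x_t)$ and $a=\langle p,x-\bar x\rangle$. For $0<s<1$, the convex function $t\mapsto\psi(t)-\frac12d(x_t,x_s)^2$ has a subgradient $a_s$ at $s$. Thus
$$\psi(t)\ge\psi(s)+a_s(t-s)+\tfrac12d(x_t,x_s)^2\qquad(0\le t\le1).\tag{5.11}$$
In particular, $a_s$ is a subgradient of $\psi$ at $s$, so it is nondecreasing in $s$. Taking $t=0$ and using $\psi(s)\ge\psi(0)+sa$, we find
$$\tfrac12d(\bar x,x_s)^2\le s(a_s-a).$$
Hence $a_s\ge a$, and $d(\bar x,x_s)\to0$ as $s\downarrow0$. Taking $t=1$ in (5.11) now gives $\psi(1)\ge\psi(0)+a+\frac12d(x,x_s)^2$. Letting $s\downarrow0$ proves (5.7).

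Finally, put $\varrho=\sup_{y\in C}|y|$. Since $\sigma(\xi)\ge\langle\xi,y\rangle^+$ for $y\in C$, we have $\varrho^2\le2\pi w^2$. The variance of the Gaussian supremum $\sigma(\xi)$ is at most $\varrho^2$ [14, Theorem 5.8]. For $y^0\in M(x,0)$,
$$-\sigma(\xi)\le\mu(x,\xi)-\mu(x)\le-\langle\xi,y^0\rangle.$$
Multiply by $\sigma(\xi)\ge0$ and take expectations. We have $\mathbb E\sigma(\xi)^2\le w^2+\varrho^2$, and the Cauchy–Schwarz inequality for covariances gives $|\mathbb E\,\sigma(\xi)\langle\xi,y^0\rangle|\le\varrho^2$. Consequently
$$-w^2-\varrho^2\le\Psi(x)-w\mu(x)\le\tfrac32\varrho^2.$$
This interval has length at most $(1+5\pi)w^2\le17w^2$, which proves (5.9). □

Write $\mathbf y(x)=\eta(x;\cdot,\cdot)\in L^2(\gamma\otimes\gamma)$ for the random solution at $x$, so that $\|\mathbf y(x)-\mathbf y(\bar x)\|=d(x,\bar x)$.

**COROLLARY 5.1** *Assume* (A1)–(A3). *Let $U$ be open and let $x\mapsto\mu(x)$ be continuous on $U$.*

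(i) *Each point of $U$ has a neighborhood on which $d(x,\bar x)^2\le q(x-\bar x)$ for some continuous seminorm $q$.*

(ii) *If $X$ is a Hilbert space, then for all $\bar x$ in a dense subset of $U$ the map $\mathbf y$ is upper Lipschitzian at $\bar x$, that is, $d(x,\bar x)=O(\|x-\bar x\|)$.*

(iii) *If $X=\mathbb R^n$, then $\mathbf y$ is Fréchet differentiable at almost every $\bar x\in U$. Suppose also that $Y=V=\mathbb R^m$ and $\gamma$ is standard, and regard $\mathbf y(x)$ as the function $y(x,\cdot)\in L^2(\gamma;\mathbb R^m)$. Then at each such $\bar x$, in the sense of distributions in $v$,*
$$\mathbf y'(\bar x)h=-\nabla_v\max\{\langle p,h\rangle\mid p\in\partial_x\mu(\bar x,v)\}\qquad(h\in\mathbb R^n).\tag{5.12}$$

*Proof* By (5.9), the convex function $\Psi$ is locally bounded on $U$. It is therefore locally Lipschitz with respect to a continuous seminorm, and it has subgradients bounded by that seminorm. So (i) follows from (5.7).

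For (ii), we use the fact that a proper lower semicontinuous function on a Hilbert space has proximal subgradients on a dense subset of its domain [15, Theorem 1.3.1]. Apply this to $-\Psi$ on closed balls in $U$. For $\bar x$ in a dense set, we obtain $p$ and $L$ such that
$$\Psi(x)\le\Psi(\bar x)+\langle p,x-\bar x\rangle+L\|x-\bar x\|^2\quad\text{near }\bar x.\tag{5.13}$$
This forces $\partial\Psi(\bar x)=\{p\}$, and (5.7) gives (ii).

If $X=\mathbb R^n$, then (5.13) holds almost everywhere by Alexandrov's theorem. Since $\mathbf y$ is bounded, almost every point of $U$ belongs to one of the relatively closed sets
$$E_j=\{\bar x\in U\mid d(x,\bar x)\le j\|x-\bar x\|\ \ \forall x\in U\},\qquad j\in\mathbb N.$$
By Kirszbraun's theorem, $\mathbf y|_{E_j}$ has a $j$-Lipschitz extension $\mathbf y_j$ to $\mathbb R^n$. This extension is differentiable almost everywhere, because its values lie in a Hilbert space; see [16] for both facts. On $U$ we have $\|\mathbf y(x)-\mathbf y_j(x)\|\le2j\operatorname{dist}(x,E_j)$. Hence $\mathbf y$ is differentiable at every density point of $E_j$ in $U$ at which $\mathbf y_j$ is differentiable.

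For (5.12), consider the quotients $[\mu(\bar x+th,v)-\mu(\bar x,v)]/t$. As $t\downarrow0$, they converge to the maximum in (5.12). By convexity they are locally bounded in $v$, uniformly for small $t$, so they also converge as distributions. Their gradients in $v$ are $-[\mathbf y(\bar x+th)-\mathbf y(\bar x)]/t$, and (5.12) follows. □

### 5.3. Variation of solution paths

We can now prove the main result.

**THEOREM 5.2** *Assume* (A1)–(A3). *Let $x_0,\dots,x_N$ be fair for $V$ and independent of $\xi$. Put $y_i=y(x_i,\xi)$ and $\Delta=\mathbb E[\Psi(x_N)-\Psi(x_0)]$. Then*
$$\mathbb E\operatorname{TV}_\lambda(y_0,\dots,y_N)\le\frac{\pi\Delta}\lambda\quad\forall\lambda>0,\tag{5.14}$$
$$\mathbb E\sum_{i=1}^N|y_i-y_{i-1}|^2\le2\Delta,\tag{5.15}$$
*and*
$$\Delta\le w\,\mathbb E[\mu(x_N)-\mu(x_0)]+17w^2.\tag{5.16}$$

*Proof* By (5.9), the variables $\Psi(x_i)$ are integrable and (5.16) holds.

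Fix $(v,u)\in V\times V$ and $\delta>0$. Write $k_i=k_{x_i}$ and $s(\theta)=(-k_i'(\theta))_{i=0}^N$, and let $\mathbb E_0$ denote expectation over the parameter sequence alone. We first show that
$$\delta\,\mathbb E_0\int_{\mathbb T}\operatorname{TV}_{2\delta}(s(\theta))\,d\theta\le\mathbb E_0[\mathcal E(k_N)-\mathcal E(k_0)],\tag{5.17}$$
$$\frac12\,\mathbb E_0\sum_{i=1}^N\int_{\mathbb T}(k_i'-k_{i-1}')^2d\theta\le\mathbb E_0[\mathcal E(k_N)-\mathcal E(k_0)].\tag{5.18}$$
If $\kappa=0$, then $v$ and $u$ vanish on $C$, and all these terms are zero. So let $\kappa>0$.

For $c\in[0,\kappa]$, consider the concave functions
$$f_{i,c}(\theta)=k_i(\theta)-B(\theta)+c\theta.$$
They form a submartingale for each $\theta$, because $B$ does not depend on the parameters. We have $B'(\theta)\to\pm\infty$ as $\theta\to\pm\infty$. By (5.2), there is therefore a nonrandom compact interval $J$ such that, for all $i$ and $c$, $f_{i,c}'>\delta$ to the left of $J$ and $f_{i,c}'<-\delta$ to the right of $J$. All maximizers lie in $J$, and there are no crossings for $\theta\notin J$. Thus (4.4) gives
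$$\delta\,\mathbb E_0\int_{\mathbb R}\operatorname{cr}_\delta\big(s(\theta);c-B'(\theta)\big)\,d\theta\le\mathbb E_0[k_N^\sharp(c)-k_0^\sharp(c)].$$

Integrate this inequality over $c\in[0,\kappa]$. By (5.5), its right-hand side becomes that of (5.17). On the left, $s$ is $2\pi$-periodic and $B'(\theta+2\pi j)=B'(\theta)+j\kappa$. Hence
$$\begin{aligned}\int_0^\kappa\!\int_{\mathbb R}\operatorname{cr}_\delta\big(s(\theta);c-B'(\theta)\big)\,d\theta\,dc&=\int_0^{2\pi}\sum_{j\in\mathbb Z}\int_0^\kappa\operatorname{cr}_\delta\big(s(\theta);c-B'(\theta)-j\kappa\big)\,dc\,d\theta\\&=\int_0^{2\pi}\!\int_{\mathbb R}\operatorname{cr}_\delta(s(\theta);c)\,dc\,d\theta.\end{aligned}$$
Lemma 2.1 now yields (5.17).

Next, by (5.3) and (5.4),
$$\mathcal E(k_i)-\mathcal E(k_{i-1})=\frac12\int_{\mathbb T}(k_i'-k_{i-1}')^2d\theta+\int_0^\kappa(f_{i,c}-f_{i-1,c})(\theta_{k_{i-1}}(c))\,dc.$$
The point $\theta_{k_{i-1}}(c)\in J$ is $\mathcal F_{i-1}$-measurable. So the last term has nonnegative expectation by (4.3). Summing over $i$ proves (5.18).

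We now integrate (5.17) and (5.18) with respect to $\gamma\otimes\gamma$. Fubini's theorem applies, since $|\mathcal E(k_i)|$ is at most a constant times $(1+\|v\|^2+\|u\|^2)(1+|\mu(x_i)|)$. By (5.6), inequality (5.18) becomes (5.15). By (5.1), (5.2), (5.6) and Lemma 5.1, inequality (5.17) becomes
$$\delta\,\mathbb E\operatorname{TV}_{2\delta}\big(\langle\zeta,y_0\rangle,\dots,\langle\zeta,y_N\rangle\big)\le\Delta.\tag{5.19}$$

Choose $\delta=\lambda/\sqrt{2\pi}$. Condition on the parameters and on $\xi$, and take indices $i_0<\dots<i_q$ that attain $\operatorname{TV}_\lambda(y)$. For $h_j=y_{i_j}-y_{i_{j-1}}$, the variable $\langle\zeta,h_j\rangle$ is centered Gaussian with variance $|h_j|^2$. Jensen's inequality gives
$$\mathbb E_\zeta\sum_j\big(|\langle\zeta,h_j\rangle|-2\delta\big)^+\ge\sum_j\Big(\sqrt{\tfrac2\pi}\,|h_j|-2\delta\Big)^+=\sqrt{\tfrac2\pi}\,\operatorname{TV}_\lambda(y).$$
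Since $\delta\sqrt{2/\pi}=\lambda/\pi$, inequality (5.19) implies (5.14). □

Let $D$ be the diameter of $C$ in the seminorm $|\cdot|$. Note that $D\le2\varrho\le2\sqrt{2\pi}\,w$.

**COROLLARY 5.2** *Assume* (A1)–(A3). *Let $T\subset\mathbb R$ be countable. Let $(x_t)_{t\in T}$ be independent of $\xi$, with every finite subfamily fair for $V$, and suppose that*
$$\Delta_T:=w\sup_{s\le t}\mathbb E[\mu(x_t)-\mu(x_s)]+17w^2<\infty.$$
*Then the path $y_t=y(x_t,\xi)$ satisfies*
$$\mathbb E\,\mathcal V_r(y)\le\frac{\pi r(r-1)}{r-2}\,D^{r-2}\Delta_T\qquad\forall r>2.\tag{5.20}$$
*In particular, almost surely, $y_t$ converges in $L^2(\gamma)$ along every monotone sequence in $T$.*

*Proof* Theorem 5.2 and monotone convergence give $\mathbb E\operatorname{TV}_\lambda(y)\le\pi\Delta_T/\lambda$. For $0\le a\le D$,
$$a^r=r(r-1)\int_0^D\lambda^{r-2}(a-\lambda)^+d\lambda.$$
Hence $\mathcal V_r(y)\le r(r-1)\int_0^D\lambda^{r-2}\operatorname{TV}_\lambda(y)\,d\lambda$, and (5.20) follows. A path of finite $r$-variation is Cauchy along every monotone sequence of times. □

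*Remark 5.1* In the setting of Theorem 5.2, start with the decision $y_0$, and replace the current decision by $y_i$ whenever their distance exceeds $\varepsilon$. By (5.14) with $\lambda=\varepsilon/2$, the expected number of replacements is at most $4\pi\Delta/\varepsilon^2$. Their expected total length is at most $4\pi\Delta/\varepsilon$. The replacement times depend on $\xi$, so (5.15) alone would not give these bounds.

The next two examples show how far the estimates are sharp. We do not claim that the constants $\pi$ and $17$ are optimal.

*Example 5.1* Let $X=Y=V=\mathbb R$, $U=C=G(x)=[-1,1]$ and $\varphi(x,y)=|x-y|$, and let $\xi$ be standard normal. The solution is $x$ if $|\xi|<1$ and $\operatorname{sign}\xi$ if $|\xi|>1$. The function $\mu(\cdot,v)$ is affine on $U$, with a slope that is odd in $v$. Hence
$$\Psi(x)=\tfrac12\,\mathbb P(|\xi|<1)\,x^2+\text{const}.$$
So (5.7) is an equality when $|\bar x|<1$, and (5.15) is an equality for every martingale in $U$. Now let $x_t$ be Brownian motion started at $0$, stopped at $\pm1$ and observed at rational times. Its $2$-variation is almost surely infinite [17]. Thus $\mathcal V_2(y)=\infty$ with positive probability, and the range $r>2$ in Corollary 5.2 cannot be enlarged.

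*Example 5.2* Let $X=\mathbb R^{m-1}$, $Y=V=\mathbb R^m$ and $\varphi=0$, and let $\xi$ be standard. With $e_1,\dots,e_m$ the standard basis, put, for $0\le i<m$,
$$Q_i=[-1,1]^i\times\{0\}^{m-1-i},\qquad C_i=\operatorname{conv}\{e_{i+1},\dots,e_m\}.$$
Let $\operatorname{gph}G=\operatorname{conv}\bigcup_i(Q_i\times C_i)$, $U=Q_{m-1}$ and $C=C_0\cup\{0\}$. Then $\mu(x)=0$ on $U$, $D=\sqrt2$ and $w^2\le2\log(m+1)$.

For independent symmetric signs $\epsilon_j$, the sequence $x_i=(\epsilon_1,\dots,\epsilon_i,0,\dots,0)$ is a martingale. Its $i$th coordinate shows that a convex combination representing $x_i$ uses only sets $Q_j$ with $j\ge i$. Hence $G(x_i)=C_i$. At step $i$, the solution jumps by $\sqrt2$ exactly when $\xi_i=\max_{j\ge i}\xi_j$, which has probability $1/(m-i+1)$. The expected number of jumps is $\sum_{j=2}^m1/j\ge\log m-1$. So the left-hand sides of (5.15), and of (5.14) with $\lambda=1$, are of order $w^2$. The term $17w^2$ in (1.1) therefore cannot be replaced by a function of the diameter, or by $o(w^2)$.

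## 6. Comparisons with some known results

### 6.1. Comparisons with the results of An and Yen [1] and Mordukhovich et al. [2]

The subdifferential formulas of [2] use inner semicontinuity, inner semicompactness or an upper Lipschitzian selection of the solution map. It was shown in [1] that convex problems do not need these hypotheses. Corollary 5.1 shows that, under its assumptions, convexity supplies mean square versions of them. Hölder continuity holds at all parameters, and the upper Lipschitz property holds on a dense set when $X$ is a Hilbert space. In finite dimensions and under the regularity conditions of [1], formulas (3.1) and (5.12) express the derivative of the solution map through the data.

Our conclusions concern tilted problems, as Example 3.1 requires. The exceptional tilts in Corollary 5.2 may depend on the parameter process, and we do not assert that individual solution paths are continuous.

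### 6.2. Comparisons with other stability results

In finite dimensions, Mignot's theorem on monotone operators [18] gives differentiability of the solution at almost every pair $(x,v)$. Like [5–7], it gives no bound along a parameter process, which may stay in a null set. Uniqueness at all parameters simultaneously is related to the directions of segments on convex surfaces, studied by Ewald, Larman and Rogers [19] and by Pavlica and Zajíček [20]. Our proofs do not use such uniqueness.

Chazal, Cohen-Steiner and Mérigot [21] bounded an integral distance between the gradients of two convex functions by the square root of their uniform distance. Their estimate is a finite-dimensional precursor of Corollary 5.1(i), and the integration by parts in (5.3) is in the same spirit. The additional information in Theorem 5.1 is that a single convex function controls all pairs of parameters. If $Y$ is a Hilbert space and $\varphi(x,y)-\frac12\|y\|^2$ is jointly convex, the analogue of (5.7) for the untilted problem is standard, with $\mu$ in place of $\Psi$. Theorem 5.1 recovers it in mean square without strong convexity.

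### 6.3. Comparisons with martingale inequalities and online optimization

The inequalities of Doob [11], Lépingle [8], and Pisier and Xu [22] control the oscillations of a martingale itself. They do not transfer to the solutions through a Lipschitz estimate, as Example 3.2 shows. Deriving martingale inequalities from deterministic ones, as in Theorem 4.1, follows the viewpoint of Acciaio et al. [23].

Kalai and Vempala [24] used a random tilt to stabilize decisions under changing linear costs, with bounds that accumulate the sizes of the changes. Bubeck et al. [25] used mean width to bound the movement of the Steiner point of nested convex sets. That point is an average of solutions over all tilts. Theorem 5.2 concerns the solutions for a single tilt, allows general jointly convex data, and does not require nested feasible sets. To our knowledge, the inequalities (4.5), (4.6), (5.7) and (5.14) are new.
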